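# Ground states of thermodynamically regular Hamiltonians in the Krylov basis: fractal dimension and localization center

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tridiagonal $\beta$ ensemble has been proposed as a proxy for a many-body Hamiltonian in its Krylov basis, and its ground state is fractal. Here we determine the fractal dimension and the position of the ground state on the Krylov chain of many-body Hamiltonians themselves, for a random initial vector. We assume a symmetric spectrum, power-law thermodynamics at low temperature, and a thermal energy distribution that is smooth on a fine scale. We verify these assumptions for a class of gapped and gapless free-fermion chains. Under them, the ground state is fractal but not multifractal: it occupies $\Delta^{-1/2+o(1)}$ sites, where $\Delta$ is the gap divided by the bandwidth. For the transverse-field Ising chain of $V$ spins, it occupies $V^{1/2+o(1)}$ sites at a depth of order $V$ in the paramagnetic phase. At the critical point it occupies $V^{1+o(1)}$ sites at depth $(1+o(1))V\ln V/(\sqrt3\,\pi)$. The main step is to show that the Krylov chain is asymptotically reflectionless down to energies just above the gap. For non-integrable models the assumptions remain unverified, and only our upper bounds on the depth and the width are unconditional.

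## I. Introduction

Highly excited eigenstates of chaotic many-body systems are expected to be thermal [1]. Ground states behave differently: in a local spin basis, those of standard spin chains are multifractal [2]. A second natural basis is the Krylov basis, in which every Hamiltonian becomes a tridiagonal hopping problem on a chain. In this basis the structure of the ground state also has a computational meaning. Its weight on the sites $0,\dots,n$ is the best fidelity available after $n$ steps of the Lanczos algorithm.

The $\beta$ ensemble [3] is the random-matrix model of such a chain [4]. Das, Ghosh and Khaymovich [5] studied its ground state as a proxy for many-body ground states. They found the fractal dimension $1/3$ for $\beta$ of order one and $(1-\gamma)/3$ for $\beta=N^{-\gamma}$, $0<\gamma<1$, and they described the localization center. On the random-matrix side much is rigorous. The edge of the matrix converges to the stochastic Airy operator [6], whose eigenfunctions at small $\beta$ are understood [7]. The same limit holds for convex polynomial potentials [8] and, by a recent result, for tridiagonalized Wigner matrices [9].

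These results do not apply to a local Hamiltonian, whose density of states varies exponentially in the volume $V$. The closest earlier work is that of Hollenberg, Witte and Bessis [10–12]. They obtained the leading Lanczos coefficients at fixed $n/V$ from the cumulant generating function, and related them to the ground-state energy density. That regime does not resolve the ground-state wave function, and it does not reach depths much larger than $V$. The Krylov-space structure of eigenstates has also been examined numerically for a disordered chain [13]. In numerical analysis, the Kaniel–Paige–Saad estimate [14] places the ground state within $O(\Delta^{-1/2}\ln N)$ steps, where $N$ is the dimension. This is $O(V^{3/2})$ for a gapped chain and $O(V^2)$ for a critical one. Sharper estimates are known for spectra with a limiting density on the scale $N$ [15, 16].

In this work we find both the width and the position of the ground state, for a random initial vector and a symmetric spectrum with regular thermodynamics. The inverse participation ratio is $\Delta^{1/2+o(1)}$. For the $\beta$ ensemble at fixed $\beta$ one has $\Delta\approx N^{-2/3}$, so the exponent $1/3$ of Ref. [5] obeys the same law. For gapped and conformal thermodynamics, the center is given by an explicit integral of the thermal energy. We prove the assumptions for free-fermion chains, so that the results are unconditional for the critical and paramagnetic Ising chain.

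Several of our tools are classical. The equilibrium measure in a convex external field comes from weighted potential theory [17] and underlies Ref. [11]. The idea that absolutely continuous spectrum forces a Jacobi matrix to be reflectionless is taken from Remling's theorem [18]. We need a quantitative version for a discrete spectrum, near its edge, and obtain it by a contour shift in the spirit of Ref. [19]. The multiscale product in Appendix A follows a construction of Ingham [20].

Section II defines the model and the assumptions. Section III states the main theorems and then proves them. Section IV treats free-fermion chains, and Sec. V concludes. Auxiliary estimates are proved in the appendices.

## II. Model

### A. Model description

Let $H=H_V$ act on a space of dimension $N$, with a simple ground state and bandwidth $W=E_{\max}-E_{\min}$. Put $X=(H-E_{\min})/W$, with eigenvalues $0=x_1<x_2\le\dots\le x_N=1$. The relative gap is $\Delta=x_2<1$, and $\mathcal N(x)$ counts the eigenvalues in $[0,x]$.

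The initial vector $v$ has independent standard complex Gaussian components. Let $v_j$ be its components in an eigenbasis, and let $P_n$ be the orthonormal polynomials of
$$\mu=\sum_j|v_j|^2\delta_{x_j}.$$
The Krylov basis consists of the vectors $P_n(X)v$, and $X$ is tridiagonal in it. The components of the normalized ground state satisfy
$$|\Psi(n)|^2=\mu(\{0\})P_n(0)^2 .\tag{1}$$
We set $\Psi(n)=0$ beyond the end of the chain. The cumulative weight is the squared projection of the ground state on the Krylov space:
$$F(n)=\sum_{k\le n}|\Psi(k)|^2=\max_{\deg p\le n}\frac{\mu(\{0\})|p(0)|^2}{\int|p|^2d\mu}.\tag{2}$$
The *localization center* $n_{\rm loc}$ is the first $n$ with $F(n)\ge1/2$. The inverse participation ratios and the fractal dimensions are defined by
$$I_q=\sum_n|\Psi(n)|^{2q}=V^{-(q-1)D_q+o(1)} .$$

"With high probability" means with probability tending to one as $V\to\infty$. A quantity is *negligible* if it is $O(V^{-A})$ for every $A$. The symbols $c,C$ denote positive constants, and $\asymp$ means equality up to such constants.

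### B. Thermodynamic assumptions

Let $Z(b)=\operatorname{Tr}e^{-bX}$. For $0<x<1$, let $b=b(x)$ be the inverse temperature at which the Gibbs mean of $X$ is $x$, and let $s(x)^2$ be the Gibbs variance. The entropy $\sigma(x)=bx+\ln Z(b)$ is real analytic and concave, with
$$\sigma'=b,\qquad \sigma''=-s^{-2},\qquad \sigma(0+)=0.$$
Write $\varphi_x(t)=\langle e^{it(X-x)}\rangle_{b(x)}$ and $L=\max(V,\Delta^{-1/2})$.

We call $H_V$ **regular with exponent $\alpha\in(0,1]$** if the following hold.

**(R0)** The spectrum of $X$, with multiplicities, is symmetric about $1/2$.

**(R1)** We have $\Delta\asymp V^{-1/\alpha}$, and $s(x)^2\asymp x^{2-\alpha}/V$ for $C_1\Delta\le x\le1/2$ with some constant $C_1\ge1$. Moreover $\sigma(x)\le CVx^\alpha$ for $\Delta\le x\le 1/2$, where an extra factor $\ln V$ is allowed if $\alpha=1$.

**(R2)** For each $\epsilon>0$ there is $\delta>0$ such that, uniformly for $\Delta^{1-\epsilon}\le x\le1/2$, we have $\varphi_x(u/s(x))\to e^{-u^2/2}$ for every real $u$, and
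$$|\varphi_x(t)|\le e^{-cs(x)^2t^2}+\text{negligible}\qquad\text{for }|t|\le V^\delta L/\sqrt x .$$

Condition (R1) is the usual low-temperature scaling. The value $\alpha=1$ describes a gapped phase, and $\alpha=d/(d+z)$ describes a critical point in dimension $d$ with dynamical exponent $z$. Condition (R2) asks for Gaussian energy fluctuations and for no early revival of the thermal form factor.

## III. Ground state on the Krylov chain

### A. Ground-state fractal dimension

**Theorem 1.** *Let $H_V$ be regular with exponent $\alpha$. For every $\epsilon>0$, with high probability,*
$$\max_n|\Psi(n)|^2\le\Delta^{1/2-\epsilon}.$$
*For every fixed $q>0$, $I_q=\Delta^{(q-1)/2}V^{o(1)}$ in probability. Hence $D_q=1/(2\alpha)$ for all $q>0$, $q\ne1$.*

By (R0), the same holds for the anti-ground state.

### B. Localization center

Let $E(T)$ be the thermal energy of $H$ at temperature $T$, positive or negative. Define
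$$n_{\rm th}=\frac1{2\pi}\int_{-\infty}^{\infty}\sqrt{\big(E(T)-E_{\min}\big)\big(E_{\max}-E(T)\big)}\;d(1/T).\tag{3}$$

**Theorem 2.** *Let $H_V$ be regular with exponent $\alpha$.*

1. *If $\alpha>1/2$, then $n_{\rm th}\asymp V$. For every $\epsilon>0$, $|n_{\rm loc}-n_{\rm th}|\le\Delta^{-1/2-\epsilon}$ with high probability.*
2. *If $\alpha=1/2$, then $n_{\rm th}\asymp V\ln V$ and $n_{\rm loc}/n_{\rm th}\to1$ in probability.*
3. *If $\alpha<1/2$, then $n_{\rm loc}=\Delta^{-1/2}V^{o(1)}$ in probability.*

The following upper bounds need no regularity. For $a=4^{-K}\ge\Delta$, with $K\ge0$ an integer, put
$$\mathcal D(a)=\sum_{k:\ \Delta\le4^{-k}\le a}2^k\big(1+\ln\mathcal N(4^{-k})\big).$$

**Proposition 3.** *For every Hamiltonian as in Sec. II A:*

(a) *For every integer $m\ge0$, $\ \sum_{|n-n_{\rm loc}|>m}|\Psi(n)|^2\le8e^{-4m\sqrt\Delta}$.*

(b) *Let $p$ be a deterministic polynomial with $p(0)=1$, $|p|\le1$ on $[0,a]$, and $\sum_{x_j>a}|p(x_j)|^2\le e^B$, where $B\ge0$. Then for $\lambda>0$,*
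$$\mathbb P\Big(n_{\rm loc}>\deg p+B/\sqrt a+(3+\lambda)\mathcal D(a)\Big)\le11e^{-\lambda}.$$

The proof is in Appendix A. Taking $a=1$, $p=1$ and $B=0$ bounds $n_{\rm loc}$ by a multiple of $\mathcal D(1)$. Part (a) and case 2 of Theorem 2 show that, for conformal thermodynamics, the Lanczos fidelity rises from near zero to near one in a window that is small compared with $n_{\rm th}$.

### C. Analytical consideration: the center

From now on $H_V$ is regular. Fix a small $\epsilon>0$, and let $a$ be the power of $4$ in $[\Delta^{1-\epsilon},4\Delta^{1-\epsilon})$. Put
$$\bar n=\lfloor L\ln^2V\rfloor,\qquad r(x)=\frac{\sqrt{x(1-x)}}{L\ln^4V},\qquad J_x=[x-s(x),x+s(x)].$$
Let $\ell_x(u)=\sigma(x)+\sigma'(x)(u-x)$ be the tangent to $\sigma$ at $x$. In a factor $V^C$, the exponent may depend on $\epsilon$ but never on the order of a derivative.

We first collect consequences of (R1). They use $Vx^{\alpha-1/2}\le CL$ for $x\ge\Delta$, and the identity $\sigma-x\sigma'=\int_0^xy|\sigma''|\,dy$. For $a/8\le x\le1/2$,
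$$\frac xs\asymp(Vx^\alpha)^{1/2}\ge cV^{\epsilon/2},\qquad r\le\frac{s^2}{x},\tag{4}$$
$$cVx^\alpha\le\sigma(x)\le CL\sqrt x\,\ln V,\qquad 0\le x\sigma'(x)\le\sigma(x).\tag{5}$$
Also $0\le\ell_x-\sigma\le C$ on $J_x$. The mirror statements hold for $x\ge1/2$.

The Chernoff bound gives $j\le\mathcal N(x_j)\le e^{\sigma(x_j)}$ for $x_j\le1/2$. Therefore
$$\sum_je^{-\sigma(x_j)}\le2(1+\ln N)\le V^C.\tag{6}$$
With high probability, then, $\int e^{-\sigma}d\mu\le V^C$ and $\mu(\{0\})\le V$.

The next two lemmas say that polynomials of degree at most $\bar n$ cannot resolve the discreteness of the spectrum above $a$. They are proved in Appendix B. Let $\mathcal X$ be the set of multiples of $V^{-C_0}$ in $[a/8,1-a/8]$, where $V^{-C_0}\le r(a/8)/10$. Put $\mu_x=e^{-\ell_x}\mu$, so that $\mathbb E\mu_x$ is the Gibbs distribution with mean $x$.

**Lemma 4.** *For $x\in\mathcal X$ there is a smooth real function $w_x$ with $w_x\asymp1/s$ and $|w_x^{(j)}|\le C_js^{-j-1}$ on $J_x$. With high probability, for all $x\in\mathcal X$, we have $\mu_x(J_x)\le2$ and*
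$$\int h\,d\mu_x-\int h\,w_x\,du\quad\text{is negligible},$$
*uniformly over smooth $h$ supported in $J_x$ with $|h^{(j)}|\le C_jV^Cr(x)^{-j}$ for all $j\geq0$.*

**Lemma 5.** *On the event of Lemma 4, every polynomial $p$ with $\deg p\le\bar n$ and $\int|p|^2d\mu\le1$ satisfies*
$$|p(\zeta)|^2\le V^Ce^{-\sigma(x)}\qquad\text{for }x\in[a,1-a],\ \zeta\in\mathbb C,\ |\zeta-x|\le2r(x).$$

We now construct a polynomial that nearly attains this bound. Put
$$\tau=\frac1{2\pi}\int_a^{1-a}|\sigma''(y)|\sqrt{(y-a)(1-a-y)}\,dy.\tag{7}$$
By (R1), $\tau\le CL\ln V\le\bar n$.

**Lemma 6.** *There is a positive measure $\rho$ of mass $\tau$ on $[a,1-a]$ whose potential $U(\zeta)=\int\ln|\zeta-y|\,\rho(dy)+\mathrm{const}$ satisfies*
$$2U+\sigma=0\ \text{ on }[a,1-a],\qquad 2U+\sigma\le0\ \text{ on }[0,1],\qquad U(0)\le-cVa^\alpha .$$
*There is a polynomial $p_a$ of degree $\lfloor\tau\rfloor$, with all zeros in $(a,1-a]$, such that*
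$$|p_a|^2\le V^Ce^{-\sigma}\ \text{ on }[0,1],\qquad |p_a(0)|^2\ge V^{-C}e^{-\sigma(a)},\tag{8}$$
*and, for $3a\le u\le1/3$ and $0<y\le u/4$,*
$$|p_a(u+iy)|^2\ge c\,y^6\exp\big(-\sigma(u)+c\,yVu^{\alpha-1}\big).\tag{9}$$

*Proof.* Let $R(\zeta)=\sqrt{(\zeta-a)(\zeta-1+a)}\sim\zeta$, and define
$$\mathcal G(\zeta)=-\frac{R(\zeta)}{2\pi}\int_a^{1-a}\frac{\sigma'(y)\,dy}{(\zeta-y)|R(y)|},\qquad \mathfrak h(\zeta)=\frac1{2\pi}\int_a^{1-a}\frac{\sigma'(y)-\sigma'(\zeta)}{\zeta-y}\,\frac{dy}{|R(y)|}.$$
Near $(0,1)$ we have $\mathcal G=-\sigma'/2-R\mathfrak h$, and $\mathfrak h>0$ on $(0,1)$ by concavity. Since $\sigma'$ is odd about $1/2$, expansion at infinity and one integration by parts give $\mathcal G(\zeta)=\tau/\zeta+O(\zeta^{-2})$.

Hence $\mathcal G(\zeta)=\int\rho(dy)/(\zeta-y)$, where $\rho$ has density $|R|\mathfrak h/\pi$ and mass $\tau$. The derivative of $2U+\sigma$ vanishes on $[a,1-a]$. It equals $2|R|\mathfrak h$ on $(0,a)$ and $-2|R|\mathfrak h$ on $(1-a,1)$. This gives the first two properties of $U$.

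For $a/2\le x\le1/2$, restrict the integral defining $\mathfrak h(x)$ to $y\in[a,a+x]$. By (R1), $\mathfrak h(x)\ge cVx^{\alpha-3/2}$. Integrating $2|R|\mathfrak h$ over $[a/2,a]$ gives $U(0)\le-cVa^\alpha$. The density of $\rho$ is at least $cVx^{\alpha-1}$ on $[2a,1/2]$, and at most $V^C$ everywhere.

Choose the zeros $y_j$ of $p_a$ by $\rho([a,y_j])=j$, and give $\ln|p_a|$ the same additive constant as $U$. The distribution functions of $\rho$ and $\sum_j\delta_{y_j}$ differ by at most one. Integration by parts therefore gives, for $|\zeta|\le2$ at distance $d\in(0,1]$ from $[a,1-a]$,
$$\big|\ln|p_a(\zeta)|-U(\zeta)\big|\le C+3\ln(1/d).\tag{10}$$

For real $x$ we have $|p_a(x)|\le|p_a(x+i\eta)|$, and $U(x+i\eta)\le U(x)+1$ if $\eta$ is a sufficiently negative power of $V$. This proves the first bound in (8). The second follows from (10) and $U(0)\ge U(a)=-\sigma(a)/2$. Finally,
$$2U(u+iy)+\sigma(u)=\int\ln\Big(1+\frac{y^2}{(u-u')^2}\Big)\rho(du')\ge\rho([u,u+y])\ln2,$$
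which together with (10) gives (9). ∎

**The early sites.** Let $\deg p\le\tau$ and $\int|p|^2d\mu=1$. The function $\ln|p|-U$ is subharmonic off $[a,1-a]$ and bounded above at infinity. By Lemma 5 it is at most $C\ln V$ on this interval. The maximum principle and (2) give, with high probability,
$$F(\lfloor\tau\rfloor)\le V^Ce^{2U(0)}\le V^Ce^{-cV^\epsilon}.\tag{11}$$

**The late sites.** By (R1), $\mathcal D(1)\le CL\ln V$. Proposition 3(b) gives $n_{\rm loc}\le\bar n/2$ with high probability. Proposition 3(a) then shows that
$$1-F(\bar n)\quad\text{is negligible}.\tag{12}$$

**Proof of Theorem 2, cases 1 and 2.** Put
$$\mathcal E=\Delta^{-1/2-\epsilon/2}\ln V\quad(\alpha>1/2),\qquad \mathcal E=\epsilon V\ln V\quad(\alpha=1/2).$$
By (6) and (8), the polynomial $p_a/p_a(0)$ satisfies the conditions of Proposition 3(b) with $B=\sigma(a)+C\ln V$. By (R1), $\mathcal D(a)+B/\sqrt a\le C\mathcal E$ for large $V$, with $C$ independent of $\epsilon$. Together with (11), this gives
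$$\tau\le n_{\rm loc}\le\tau+C(3+\lambda)\mathcal E\tag{13}$$
with probability at least $1-11e^{-\lambda}-o(1)$.

Since $|\sigma''|\,dy=|db|$, the number $n_{\rm th}$ is the integral (7) with $a=0$. For $y\le1/2$ the two square roots differ by at most $C\min(\sqrt y,a/\sqrt y)$. By (R1), the range $C_1\Delta\le y\le 1/2$ therefore contributes $O(\mathcal E)$ to $n_{\rm th}-\tau$.

For the remaining range, write $x(b)$ for the Gibbs mean, and put $b_0=b(C_1\Delta)$ and $S=\sigma(C_1\Delta)$. The function $x(b)$ decreases and $\int_b^\infty x=\ln Z(b)$. Hence for $b\ge b_0$,
$$x(b+1/\Delta)\le\Delta\ln Z(b)\le\Delta\,e^{S-(b-b_0)\Delta}.$$
Since also $x(b)\le C_1\Delta$ there,
$$\int_{b_0}^\infty\sqrt{x(b)}\,db\le C(1+S)\Delta^{-1/2}=O(\mathcal E).\tag{14}$$

Thus $0\le n_{\rm th}-\tau\le C\mathcal E$. The stated orders of $n_{\rm th}$ follow from (R1) and (14). Since $\epsilon$ and $\lambda$ are arbitrary, (13) proves both cases. ∎

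### D. Analytical consideration: the width

Let $\nu_n=P_n^2\mu$. This probability measure is the local density of states at the Krylov site $n$, and $|\Psi(n)|^2=\nu_n(\{0\})$ by (1). On a homogeneous chain the local density of states is the arcsine law, whose Hilbert transform vanishes inside the band. We show that $\nu_n$ has the same property in a weak sense. Write
$$\mathcal Hf(u')=\mathrm{p.v.}\!\int\frac{f(u)\,du}{u-u'} .$$

**Lemma 7 (absence of reflection).** *With high probability the following holds, uniformly for $\tau\le n\le\bar n$ and $x\in\mathcal X\cap[4a,0.3]$. If $f$ is real, smooth, supported in $|u-x|\le s/4$, and $|f^{(j)}|\le C_jV^Cs^{-j}$ for all $j\geq0$, then $\int\mathcal Hf\,d\nu_n$ is negligible.*

*Proof.* Abbreviate $r=r(x)$, $w=w_x$ and $\ell=\ell_x$. Put $y_0=s\sqrt{s/x}$. By (4), $r\le y_0$, and both $s/y_0$ and $y_0Vx^{\alpha-1}$ are at least $cV^{\epsilon/4}$. Throughout, $\zeta=u+iy$.

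*Step 1: factorization.* Define
$$P(\zeta)=e^{\ell(\zeta)/2}P_n(\zeta),\qquad Q(\zeta)=e^{-\ell(\zeta)/2}\int\frac{P_n(u')\,\mu(du')}{u'-\zeta}.$$
For any polynomial $p$ of degree at most $n$, the quotient $(p(u')-p(\zeta))/(u'-\zeta)$ is orthogonal to $P_n$. Hence
$$p(\zeta)\int\frac{P_n\,d\mu}{u'-\zeta}=\int\frac{pP_n\,d\mu}{u'-\zeta}.\tag{15}$$
The choice $p=P_n$ gives
$$G(\zeta):=\int\frac{\nu_n(du')}{u'-\zeta}=P(\zeta)Q(\zeta).$$

Next choose $p=p_a$, for which $\int|p_a|^2d\mu\le V^C$. The Cauchy–Schwarz inequality, (9) and $\ell\ge\sigma$ give
$$|Q(\zeta)|\le V^Cy^{-4}e^{-c\,yVx^{\alpha-1}}\qquad(u\in J_x,\ 0<y\le y_0).\tag{16}$$
In particular, $Q$ is negligible at height $y_0$. Lemma 5 gives $|P(\zeta)|\le V^C$ within distance $r$ of $J_x$.

*Step 2: smoothing.* Let $\chi$ be a smooth cutoff on the scale $s$, supported in $J_x$ and equal to one for $|u-x|\le s/2$. Put
$$\widetilde Q(\zeta)=Q(\zeta)-\int\frac{\chi P\,d\mu_x}{u'-\zeta}+\int\frac{\chi Pw\,du'}{u'-\zeta}.$$
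In the strip $|u-x|<s/2$, the first two terms have the same poles and residues. Their difference is therefore analytic there, and it is real on the real axis. So $\widetilde Q$ has continuous boundary values from above, with
$$\operatorname{Im}\widetilde Q(u+i0)=\pi P(u)w(u).\tag{17}$$
In the same strip, $|\widetilde Q|\le V^Cy^{-4}$ for $0<y\le y_0$.

Apply Lemma 4 to $h(u')=\chi(u')P(u')/(u'-\zeta)$. The required derivative bounds follow from Cauchy's estimates when $y\ge r$. We conclude that
$$\widetilde Q-Q\quad\text{is negligible for }y\ge r.\tag{18}$$

*Step 3: shifting contours.* Let $g$ satisfy the same conditions as $f$. Let $A$ be analytic for $|u-x|<s/2$ and $0<y\le y_1$, where $y_1\le y_0$, and suppose $|A|\le V^Cy^{-8}$. For an integer $m>8$ put
$$\mathcal I_y[g,A]=\int\sum_{j\le m}\frac{g^{(j)}(u)(iy)^j}{j!}\,A(u+iy)\,du .$$
Integration by parts gives
$$\partial_y\mathcal I_y[g,A]=-\frac{i(iy)^m}{m!}\int g^{(m+1)}(u)A(u+iy)\,du .$$
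So $\mathcal I_y$ varies on $(0,y_1]$ by at most $C_mV^C(y_0/s)^{m-7}$, with $C$ independent of $m$.

Write $\simeq$ for equality up to such an error or a negligible one. Then
$$\begin{aligned}
-\int\mathcal Hf\,d\nu_n&=\operatorname{Re}\mathcal I_{0+}[f,G]\simeq\operatorname{Re}\mathcal I_r[f,PQ]\simeq\operatorname{Re}\mathcal I_r[f,P\widetilde Q]\\
&\simeq\int fP\operatorname{Re}\widetilde Q(u+i0)\,du=\frac1{2\pi}\operatorname{Im}\mathcal I_{0+}[f/w,\widetilde Q^2]\\
&\simeq\frac1{2\pi}\operatorname{Im}\mathcal I_{y_0}[f/w,\widetilde Q^2]\simeq0 .
\end{aligned}$$
The replacement of $Q$ by $\widetilde Q$ uses (18). The equality in the second line is (17), in the form $\operatorname{Im}\widetilde Q^2=2\pi Pw\operatorname{Re}\widetilde Q$. The function $f/w$ is admissible by Lemma 4. The last step uses (16) and (18). Since $m$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 1.** The arcsine density on $[a',a'']$ is $1/\big(\pi\sqrt{(u-a')(a''-u)}\big)$. Its Hilbert transform at $u$ is
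$$\frac1{\sqrt{(a'-u)(a''-u)}}\ \ (u<a'),\qquad 0\ \ (a'<u<a''),\qquad -\frac1{\sqrt{(u-a')(u-a'')}}\ \ (u>a'').$$
Let $f$ be the average of these densities over independent $a'\in[5a,6a]$ and $a''\in[1/5,1/4]$, each distributed according to a rescaled fixed smooth bump. Then $f$ is supported in $[5a,1/4]$ and $|f^{(j)}(u)|\le C_ju^{-j-1/2}$. On $[0,1]$,
$$\mathcal Hf\ge c\,a^{-1/2}\,\mathbf 1_{[0,4a]}-C .$$

Since $s(x)\le x$, a smooth partition of unity splits $f$ into at most $V^C$ functions to which Lemma 7 applies. Hence $\int\mathcal Hf\,d\nu_n$ is negligible. As $\nu_n$ is a probability measure, we obtain
$$|\Psi(n)|^2\le\nu_n([0,4a])\le C\sqrt a\qquad(\tau\le n\le\bar n).$$
All other sites have negligible weight by (11) and (12). This proves the bound on $\max_n|\Psi(n)|^2$.

That bound gives $I_q\le\Delta^{(q-1)/2}V^{o(1)}$ for $q>1$, and the reverse inequality for $q<1$. For the opposite bounds, let $\xi=\lceil\Delta^{-1/2}\rceil$. By Proposition 3(a), the $2\xi+1$ sites around $n_{\rm loc}$ carry weight at least $4/5$. The sites at distance in $(j\xi,(j+1)\xi]$ carry weight at most $8e^{-4j}$. Hölder's inequality on these blocks gives $I_q\ge c\,\xi^{1-q}$ for $q>1$, and $I_q\le C\xi^{1-q}$ for $q<1$. ∎

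**Proof of Theorem 2, case 3.** Here $\mathcal D(1)\le C\Delta^{-1/2}$, so Proposition 3(b) gives the upper bound. The lower bound follows from Theorem 1 and $1/2\le(n_{\rm loc}+1)\max_n|\Psi(n)|^2$. ∎

## IV. Free-fermion chains

### A. Regularity

Suppose that, up to a constant, the spectrum of $H$ consists of the sums $\sum_{k\le V}\omega_kn_k$ with $n_k\in\{0,1\}$. Suppose also that, for a fixed $z\in[1,3)$,
$$0\le\omega_{k+1}-\omega_k\le Ck^{z-1}V^{-z}\ \ \text{for all }k,\qquad \omega_k-\omega_1\ge c(k/V)^z\ \ \text{for }k\ge C.\tag{19}$$

**Theorem 8.** *Assume (19). If $\omega_1\asymp1$ (gapped case), then $H$ is regular with $\alpha=1$. If $\omega_1\asymp V^{-z}$ (gapless case), then $H$ is regular with $\alpha=1/(1+z)$.*

*Proof.* Particle–hole exchange gives (R0). We have $W\asymp V$, so $\Delta=\omega_1/W\asymp V^{-1/\alpha}$.

Let $\bar b=b/W\ge0$ be the physical inverse temperature. The modes are independent, with occupation probabilities $\pi_k\asymp\pi_k(1-\pi_k)\asymp e^{-\bar b\omega_k}$. Put
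$$\Lambda=\frac1{1+\bar b},\qquad K=V\Lambda^{1/z},\qquad \bar\omega=\omega_1+\Lambda,\qquad M=Ke^{-\bar b\omega_1}.$$
When $K$ exceeds a large constant, (19) gives
$$\sum_ke^{-\bar b\omega_k}\omega_k^j\asymp M\bar\omega^j\qquad(j=0,1,2,3).$$
Therefore
$$\ln Z\asymp M,\qquad Wx\asymp M\bar\omega,\qquad W^2s^2\asymp M\bar\omega^2,\qquad \sigma\le CM(1+\bar b\bar\omega).$$

In the gapless case, $M\asymp K$, $\bar\omega\asymp\Lambda$ and $x\asymp(K/V)^{1+z}$. The condition on $K$ covers all $x\ge C_1\Delta$. In the gapped case, $x\ge\Delta$ forces $\bar b\le C\ln V$, so $K\ge cV/\ln V$, $\bar\omega\asymp1$ and $x\asymp M/V$. In both cases $M\asymp Vx^\alpha$, and (R1) follows. On $[\Delta,C_1\Delta]$ the entropy bound follows by monotonicity.

Now let $x\ge\Delta^{1-\epsilon}$, so that $M\ge cV^\epsilon$. The Lyapunov ratio is $O(M^{-1/2})$, which gives the central limit theorem in (R2). With $t'=t/W$,
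$$|\varphi_x(t)|\le\exp\Big(-\sum_k\pi_k(1-\pi_k)(1-\cos t'\omega_k)\Big)\le\exp\Big(-c\,\frac MK\sum_{k\le K}(1-\cos t'\omega_k)\Big).$$
For $|t'|\le c/\bar\omega$, this is at most $e^{-cs^2t^2}$.

For larger $|t'|$, put $\lambda=|t'|\Lambda$. The phases $t'\omega_k$, $k\le K$, sweep an interval of length $\asymp\lambda$ in steps of at most $C\lambda/K$. If $\lambda/K\to0$, at least $cK$ of them lie at distance $\ge c\min(1,\lambda)$ from $2\pi\mathbb Z$. Since $\lambda\ge c\Lambda/\bar\omega\ge c/\ln V$, we get
$$|\varphi_x(t)|\le e^{-cM/\ln^2V},$$
which is negligible.

It remains to check that $\lambda/K\to0$ for $|t|\le V^\delta L/\sqrt x$. In the gapped case, $\lambda/K\le CV^{\delta-1/2}\ln V$. In the gapless case, $L\asymp V^{(1+z)/2}$ and $\lambda/K\le CV^\delta K^{(z-3)/2}$. Both tend to zero if $\delta$ is small enough. ∎

### B. Ising and XX chains

Let $\mathsf X_i,\mathsf Y_i,\mathsf Z_i$ be Pauli matrices, and consider the open Ising chain
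$$H=-\sum_{i<V}\mathsf X_i\mathsf X_{i+1}-g\sum_i\mathsf Z_i .$$
It has a free-fermion spectrum. The $\omega_k$ are twice the singular values of the $V\times V$ bidiagonal matrix with diagonal entries $g$ and off-diagonal entries $1$ [21].

For $g>1$, the smallest singular value is at least $g-1$. Rank-one interlacing with a Toeplitz matrix then gives
$$\omega_k=2\sqrt{1+g^2-2g\cos q_k},\qquad \frac{(k-1)\pi}{V+1}\le q_k\le\frac{k\pi}{V+1}.$$
This is the gapped case of (19) with $z=2$. For $g=1$,
$$\omega_k=4\sin\frac{(2k-1)\pi}{4V+2},$$
which is the gapless case with $z=1$.

The open XX chain at its saturation field is
$$H=\sum_i(1-\mathsf Z_i)-\tfrac12\sum_{i<V}(\mathsf X_i\mathsf X_{i+1}+\mathsf Y_i\mathsf Y_{i+1}).$$
It has $\omega_k=2-2\cos\frac{k\pi}{V+1}$, which is the gapless case with $z=2$.

At a conformal point the integral (3) can be evaluated. Suppose $H_V$ is regular with $\alpha=1/2$, that $W/V\to w_0$, and that
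$$E(T)-E_{\min}=(1+o(1))\frac{\pi\mathsf c\,VT^2}{6\mathsf v}\qquad\text{for }V^{-1}\ll T\ll1,$$
where $\mathsf c$ is the central charge and $\mathsf v$ the velocity. For any fixed $A$, the ranges $|T|\ge1/A$ and $|T|\le A/V$ contribute $O(V)$ to (3), by (R1) and (14). Integrating over the remaining temperatures, of both signs, gives
$$n_{\rm th}=(1+o(1))\sqrt{\frac{\mathsf c\,w_0}{6\pi\mathsf v}}\;V\ln V.\tag{20}$$

For the critical Ising chain, Riemann sums give $w_0=8/\pi$ and
$$E(T)-E_{\min}=\sum_k\frac{\omega_k}{1+e^{\omega_k/T}}=(1+o(1))\frac{\pi VT^2}{24}\qquad(V^{-1}\ll T\ll1).$$
This corresponds to $\mathsf c=1/2$ and $\mathsf v=2$. Theorems 1, 2 and 8 now give the following.

**Corollary 9.** *For a Gaussian initial vector, the following asymptotics hold in probability.*

| Chain | Relative gap $\Delta$ | $D_q$ ($q>0$, $q\neq1$) | Center $n_{\rm loc}$ |
|---|---|---|---|
| Ising, $g>1$ | $\asymp V^{-1}$ | $1/2$ | $n_{\rm th}+O(V^{1/2+\epsilon})$ for any $\epsilon>0$, with $n_{\rm th}\asymp V$ |
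| Ising, $g=1$ | $\asymp V^{-2}$ | $1$ | $(1+o(1))\,V\ln V/(\sqrt3\,\pi)$ |
| XX, saturation field | $\asymp V^{-3}$ | $3/2$ | $V^{3/2+o(1)}$ |

## V. Conclusions

For regular Hamiltonians and a random initial vector, the ground state occupies $\Delta^{-1/2+o(1)}$ Krylov sites and has a single fractal dimension. The $\beta$ ensemble of Ref. [5] thus captures the relation between the width and the gap. The size of the support is very different, however. It is a power of $\ln N$ for the chains above, whereas it is a power of $N$ for the random matrix.

The center is fixed by thermodynamics when $\alpha\ge1/2$. It is linear in the volume in a gapped phase. At a conformal point it acquires a logarithm, with a coefficient that contains the central charge. For $\alpha<1/2$ the center and the width have the same exponent.

We have verified regularity only for free-fermion chains. For an interacting model with a symmetric spectrum, Theorems 1 and 2 reduce the problem to the thermal estimates (R1) and (R2), and Proposition 3 holds in any case. Proving these estimates for a non-integrable chain, removing the symmetry assumption, and finding the limiting shape of the wave function remain open.

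## Appendix A: Bounds valid for every Hamiltonian

Let $T_m$ be the Chebyshev polynomial. For $0<A<1$ put
$$c_{A,m}(x)=T_m\Big(\frac{1+A-2x}{1-A}\Big)\Big/T_m\Big(\frac{1+A}{1-A}\Big).$$
Then $c_{A,m}(0)=1$, $|c_{A,m}|\le1$ on $[0,1]$, and $c_{A,m}^2\le4e^{-4m\sqrt A}$ on $[A,1]$. By (2),
$$\mathcal R(n):=\frac{1-F(n)}{F(n)}=\min_{\deg p\le n,\ p(0)=1}\frac{\int_{(0,1]}|p|^2d\mu}{\mu(\{0\})}.$$

*Proof of Proposition 3(a).* Multiplying a minimizer by $c_{\Delta,m}$ gives
$$\mathcal R(n+m)\le4e^{-4m\sqrt\Delta}\,\mathcal R(n).$$
We have $\mathcal R(n_{\rm loc})\le1$, and $\mathcal R(n_{\rm loc}-1)>1$ if $n_{\rm loc}\ge1$. Hence $1-F(n_{\rm loc}+m)$ and $F(n_{\rm loc}-1-m)$ are each at most $4e^{-4m\sqrt\Delta}$, where $F=0$ at negative arguments. ∎

*Proof of Proposition 3(b).* Let $K'$ be the largest $k$ with $4^{-k}\ge\Delta$. Cover $[\Delta,1]$ by the shells
$$\mathcal S_K=(4^{-K-1},1],\qquad \mathcal S_k=(4^{-k-1},4^{-k}]\quad(K<k\le K').$$
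The sum of $|p(x_j)|^2$ over $\mathcal S_k$ is at most $2\mathcal N(4^{-k})e^{B\mathbf 1_{k=K}}$. Put
$$m_k=\Big\lceil2^k\big(\ln\mathcal N(4^{-k})+B\mathbf 1_{k=K}+K'-k+\lambda\big)\Big\rceil,\qquad \tilde p=p\prod_{k=K}^{K'}c_{4^{-k-1},m_k}.$$
The total added degree is at most $B/\sqrt a+(3+\lambda)\mathcal D(a)$. Moreover,
$$\mathbb E\int_{(0,1]}|\tilde p|^2d\mu\le\sum_{k\le K'}8e^{-2(K'-k)-2\lambda}\le10e^{-2\lambda}.$$
So the integral exceeds $e^{-\lambda}$ with probability at most $10e^{-\lambda}$. The exponential variable $\mu(\{0\})$ is smaller than $e^{-\lambda}$ with probability at most $e^{-\lambda}$. Outside these two events, $\mathcal R(\deg\tilde p)\le1$. ∎

## Appendix B: Smoothness of the many-body spectrum

*Proof of Lemma 4.* By symmetry we may take $x\le1/2$. Let $t_x=V^\delta L/\sqrt x$, with $\delta$ given by (R2) for $\epsilon/2$. Then $r\,t_x\ge V^{\delta/2}$ and $t_x\ge(\ln V)/s$. Define
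$$w_x(u)=\frac1{2\pi}\int_{|t|\le(\ln V)/s}\varphi_x(t)e^{-it(u-x)}\,dt .$$
The bound in (R2) gives the derivative estimates. By dominated convergence, $s\,w_x(x+sy)$ tends uniformly to the standard Gaussian density in $y$. Hence $w_x\asymp1/s$ on $J_x$.

The Fourier transform of $h$ is at most $C_jV^C(r|t|)^{-j}$ for every $j$, so its integral over $|t|>t_x$ is negligible. By (R2), $\varphi_x$ is negligible for $(\ln V)/s\le|t|\le t_x$. Fourier inversion therefore shows that $\int h\,d\mathbb E\mu_x-\int hw_x\,du$ is negligible.

For the fluctuation, put
$$Y_x(t)=\int_{J_x}e^{itu}\,d(\mu_x-\mathbb E\mu_x).$$
The weights $|v_j|^2$ are independent with variance one. By (4) and (5),
$$\mathbb E|Y_x(t)|^2=\sum_{x_j\in J_x}e^{-2\ell_x(x_j)}\le\max_{J_x}e^{-\ell_x}\le e^{-\sigma(x)/2}\le e^{-cV^\epsilon}.$$
The set $\mathcal X$ has polynomial size. So, with high probability, $|Y_x(0)|\le1$ and $\int_{|t|\le t_x}|Y_x|\,dt$ is negligible for all $x\in\mathcal X$. On this event $\mu_x(J_x)\le2$ and $|Y_x(t)|\le3$ for all $t$. A second Fourier inversion completes the proof. ∎

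*Proof of Lemma 5.* Apply Lemma 4 to a bump of width comparable to $r$, and note that $|\sigma'|r\le C$ by (5). This gives
$$\mu\big([x-r(x),x+r(x)]\big)\ge V^{-C}e^{\sigma(x)}\qquad(a/4\le x\le1-a/4).\tag{B1}$$

Write $x(\theta)=\sin^2(\theta/2)$, and let $\theta_0\in(0,\pi)$ satisfy $x(\theta_0)=a$. Then $x(\theta_0/2)\ge a/4$. The function $f(\theta)=p(x(\theta))$ is a trigonometric polynomial of degree at most $\bar n$, and we may assume it is nonzero. By (5), $\sigma(a)\le\bar n\theta_0$, and $\sigma(x(\theta))$ is $\bar n$-Lipschitz on $[\theta_0/2,\pi-\theta_0/2]$.

Let $\Theta=[\theta_0,\pi-\theta_0]$. On $[0,\pi]$ define
$$\Sigma(\theta)=\begin{cases}\sigma(x(\theta)),&\theta\in\Theta,\\ \sigma(a)-12\bar n\operatorname{dist}(\theta,\Theta),&\theta\notin\Theta,\end{cases}$$
and extend it evenly and periodically. Let $\Phi=\max|f|^2e^\Sigma$, attained at $\theta_*\in[0,\pi]$.

On $\Theta$ we have $|f|^2\le\Phi$. The extremal property of Chebyshev polynomials then gives, for all real $\theta$,
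$$|f(\theta)|^2\le\Phi\,T_{\bar n}(1/\cos\theta_0)^2\le\Phi\,e^{4\bar n\theta_0}.$$
Within $\theta_0/2$ of $0$ or $\pi$ we have $\Sigma\le-5\bar n\theta_0$. Hence $\theta_*\in[\theta_0/2,\pi-\theta_0/2]$, where $\Sigma(\theta)\le\sigma(x(\theta))$.

By subharmonicity, $\ln|f(\theta+iy)|$ is at most $\bar n|y|$ plus the Poisson average of $\ln|f|$. Since $\Sigma$ is $12\bar n$-Lipschitz, its Poisson average at small height $|y|$ differs from $\Sigma(\theta)$ by at most $C\bar n|y|\ln(1/|y|)$. With $\eta=1/(\bar n\ln V)$, it follows that
$$|f(\theta')|^2\le C\Phi\,e^{-\Sigma(\theta)}\qquad(\theta\in\mathbb R,\ \theta'\in\mathbb C,\ |\theta'-\theta|\le\eta).\tag{B2}$$

Cauchy's estimate now gives $|f(\theta)|^2\ge\frac12\Phi e^{-\Sigma(\theta_*)}$ for real $\theta$ with $|\theta-\theta_*|\le c\eta$. The image of this interval contains the $r$-neighborhood of $x(\theta_*)$. By (B1) and $\int|p|^2d\mu\le1$, we get $\Phi\le V^C$.

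Finally, $\eta=o(\theta_0)$. So for $\theta\in\Theta$ the image of the disc $|\theta'-\theta|\le\eta$ contains the disc $|\zeta-x(\theta)|\le2r(x(\theta))$, and (B2) gives the claim. ∎
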